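# The Easiest Labeling of a VC Class: Sharp Transductive Bounds for All Empirical Risk Minimizers and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable transductive learning with $m$ training points out of $n\ge2m$, every empirical risk minimizer (ERM) over a class of VC dimension $d\le m$ has test loss $O(d\log(em/d)/m)$. Some labelings of the full sample need the logarithm. We ask whether a class can need it for *all* of its labelings, and show that it cannot. For each $m$, every class contains a labeling on which all ERMs have test loss $O((d+x)/m)$ with probability $1-e^{-x}$. We also determine the cost of using one labeling for $k$ training sizes. For all $d$ above an absolute constant, the worst-case factor on $d$ has order $\log(2\min\{k,\log\log(n/d)\})$ when $n/d$ is large. The cost of serving every training size is therefore $\Theta(\log\log\log(n/d))$. We give two applications: (1) on a class with a transitive symmetry group, every ERM attains the rate $d/m$ on every labeling, and (2) repeated self-training with arbitrary ERMs pays a logarithm only once.

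## 1. Introduction

A transductive learner sees $n$ points, receives the labels of $m$ of them chosen at random, and predicts the other $u=n-m$ labels. Suppose that the labels come from a binary class of VC dimension $d$ and that $u\ge m\ge d$. Using Transductive Local Complexity (TLC), Yang [1, Theorem 6.1] bounded the test loss of empirical risk minimization. With the sharper confidence term of [2], the bound says that with probability at least $1-e^{-x}$,

$$\textsf{Test loss of every ERM}\lesssim\frac{d\log(em/d)+x}{m}.\tag{1.1}$$

The minimax rate is $d/m$, by [3] and [1, Theorem D.1]. The logarithm cannot be dropped from (1.1); see [4] for the inductive version and Section 4.3 for a transductive example.

The standard examples, however, are built around a special target with many competitors, each wrong on a different small set. Those competitors are themselves easy to learn. Since the full sample is fixed and has finitely many realizable labelings, it is natural to ask whether the difficulty can be spread over all of them. *Is there a class on which every labeling forces the logarithm on some ERM?*

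Earlier results give upper bounds for the easiest labeling in related models.

- For $u=1$, the one-inclusion graph has a vertex of degree at most $2d$ [5]. On that labeling every ERM has expected test loss at most $2d/n$. This argument sees only competitors at Hamming distance one.
- A *randomly drawn* consistent function has error $O(d/m)$ on average over a prior [6]. This does not control the worst consistent function.
- If a teacher chooses the examples, some labeling is identified by $O(d^2)$ of them [7]. Hanneke and Shaeiri [8] recently proved that $d^2$ is necessary.

For random samples, the logarithm for arbitrary ERMs has been refined under additional assumptions, such as a small star number [9]. Target-dependent asymptotic rates, in the worst case over marginal distributions, are classified in [10]. We know of no earlier improvement of (1.1) for the easiest labeling of a general VC class.

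Our main result is that every class contains a labeling for which

$$\textsf{Test loss of every ERM}\lesssim\frac{\Lambda d+x}{m}.\tag{1.2}$$

Here $\Lambda\asymp1$ if $m$ is given, and $\Lambda\asymp\log\log\log(n/d)$ if the same labeling must work for all $m\le n/2$. Both orders are optimal, as is the interpolation between them (Theorems 4.1 and 4.2). Section 6 applies the results to (1) symmetric classes and (2) self-training.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and identify binary functions with sets. Thus the symmetric difference $f\triangle g$ is the set on which $f$ and $g$ disagree. The traces of a class on $A$ are the intersections of its members with $A$. Logarithms are natural unless a base is shown. The symbols $O$, $\Theta$, $\lesssim$ and $\asymp$ hide absolute constants.

## 2. Problem Setup of Realizable Transductive Learning

The full sample is $[n]$, and $\mathcal F$ is a nonempty class on it with VC dimension at most $d$, where $1\le d\le n/2$. The training set $S$ is a uniform $m$-subset of $[n]$, with $1\le m\le n/2$. The remaining $u$ points form the test set.

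If the true labeling is $f\in\mathcal F$, the ERMs are the functions $g\in\mathcal F$ that agree with $f$ on $S$. Their largest test loss is the random variable

$$\mathcal E_m(f)=\frac1u\max\bigl\{|f\triangle g|:\ g\in\mathcal F,\ (f\triangle g)\cap S=\emptyset\bigr\}.$$

## 3. Summary of Main Results

### 3.1 Basic Definitions

For a number $k\ge1$ of training sizes, put

$$\ell=1+\lceil\log_2\log(en/d)\rceil\ge2,\qquad\kappa=\min\{k,\ell\},\qquad\Lambda=\log(2\kappa).$$

**Definition 3.1 (Step).** Let $m\le n/2$ and $x\ge0$. A *step* from $f\in\mathcal F$ with parameters $(m,x)$ draws an $m$-subset $S$ from a law whose density with respect to the uniform law is at most $e^x$. It then moves to some $g\in\mathcal F$ that agrees with $f$ on $S$. Its *length* is $|f\triangle g|$ and its *scale* is $j=\lceil\log_2(n/m)\rceil\ge1$.

**Definition 3.2 (Window).** A *window* of duration $T=2^h$ is an adapted process $f_0,\dots,f_T$ in $\mathcal F$ with $f_0$ fixed, satisfying the following conditions.

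- At each time $t\in[T]$ it either stays in place or, conditionally on the past, takes a step.
- The past determines whether a step is taken, and determines its parameters $(m_t,x_t)$.
- All scales are at most $h$, and two steps of scale $j$ are at least $2^j$ time units apart.

### 3.2 Main Results

First, Theorem 4.1 proves (1.2). If every labeling were hard, we could repeatedly replace the current labeling by a distant ERM, and so walk quickly through $\mathcal F$ forever. About half of the label changes in a long walk reverse earlier changes. We show that these reversals can be confined to small sets known in advance, given a short advice string. On such sets the VC bound has no large logarithm, so the walk cannot be fast.

Second, Theorem 4.2 gives a matching lower bound. It constructs a fast perpetual walk in which short steps add points and steps of many larger scales remove them.

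## 4. Test Loss Bounds for the Easiest Labeling

### 4.1 Upper Bound

**Theorem 4.1.** Let $\mathcal M$ be a set of at most $k$ integers in $[1,n/2]$. There is $f\in\mathcal F$ such that, for every $m\in\mathcal M$ and every $x\ge0$,

$$\Pr\Bigl[\mathcal E_m(f)>4000\,\frac{\Lambda d+x}{m}\Bigr]\le e^{-x}.\tag{4.1}$$

For $k=1$ we have $\Lambda=\log2$. For all training sizes together we have $\Lambda\le\log(2\ell)$.

**Key Ideas in the Proof of Theorem 4.1.** The estimate for one step uses the classical ghost sample [11]. Applying a VC bound inside a small region to reduce its logarithm is an idea from the majority-vote analyses of Simon [12] and Hanneke [13]. There the regions are error sets of other voters. Here they come from a dyadic pairing of the label changes along a walk (Lemmas 5.2 and 5.3).

### 4.2 Matching Lower Bound

**Theorem 4.2.** There are absolute constants $d_0\ge1$ and $c_0>0$ with the following property. For all $d\ge d_0$, $n\ge2d$ and $k\ge1$, there are a class $\mathcal F$ on $[n]$ of VC dimension at most $d$ and a set $\mathcal M$ of at most $k$ integers in $[d,n/2]$ such that every $f\in\mathcal F$ has some $m\in\mathcal M$ with

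$$\Pr\bigl[\mathcal E_m(f)\ge c_0\Lambda d/m\bigr]\ge1/2.$$

Integrating (4.1) and combining the two theorems gives, for $d\ge d_0$,

$$\max_{\mathcal F}\ \max_{|\mathcal M|\le k}\ \min_{f\in\mathcal F}\ \max_{m\in\mathcal M}\ \frac md\,\mathbb E\,\mathcal E_m(f)\asymp\Lambda.$$

### 4.3 Comparison with Local Complexity Bounds

Theorem 4.1 does not follow by choosing the labeling with the smallest TLC fixed point. Let $a\ge2$ and $n=2m=a8^a$, and let $\mathcal F$ consist of $8^a$ disjoint sets of size $a$. Its VC dimension is one.

Fix any $f\in\mathcal F$. Each other member lies inside the test set with probability at least $4^{-a}$. By (A3) in Appendix A, at least one does with probability at least $3/4$. Every nonzero loss function is the indicator of some $f\cup g$ and has full-sample mean $r=2a/n$. The expected supremum of test loss minus full-sample loss over these functions is therefore at least

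$$\frac2n\Bigl(\frac a2+\frac{3a}4\Bigr)-\frac{2a}n=\frac r4.$$

A sub-root majorant as in [1, Theorem 4.6] with fixed point $r^*\le r$ must satisfy $\sqrt{rr^*}\ge r/4$. Thus the fixed point is at least $r/16\asymp(\log m)/m$ for *every* labeling.

If the empty set is added to this class, that labeling has $\mathcal E_m(\emptyset)=a/m\asymp(\log m)/m$ with probability at least $3/4$. So Theorem 4.1 cannot hold for all labelings.

| Result | Labelings | Order of the bound on $m\,\mathcal E_m(f)$ |
|---|---|---|
| Tolstikhin and Lopez-Paz [3] | all | $d\log(en/d)+x$ |
| Yang [1, 2] | all | $d\log(em/d)+x$ |
| Theorem 4.1 | one for each $m$ | $d+x$ |
| Theorem 4.1 | one for all $m$ | $d\log\log\log(n/d)+x$ |
| Corollary 6.1 | all, in a homogeneous class | $d+x$ |

## 5. Proofs

Sections 5.1–5.3 prove the upper bound, and Section 5.4 proves the lower bound. The standard facts (A1)–(A3) are stated in Appendix A.

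### 5.1 One Step Inside a Fixed Set

**Lemma 5.1.** Fix $B\subseteq[n]$ and $\lambda\in(0,1]$. A step from $f$ to $g$ with parameters $(m,x)$ and scale $j$ satisfies

$$\mathbb E\exp\Bigl(\frac{|B\cap(f\triangle g)|-4\lambda|B|}{2^{j+1}}\Bigr)\le e^x\lambda^{-d}.$$

*Proof.* First let $S$ be uniform, and put $p=m/n$. Let $D$ be a largest set of the form $B\cap(f\triangle g)$ with $g\in\mathcal F$ agreeing with $f$ on $S$. Draw a uniform $m$-subset $S'$ of $[n]\setminus S$, and put $S^+=S\cup S'$. Jensen's inequality gives

$$\mathbb E\,2^{p|D|}\le\mathbb E\,2^{|D\cap S'|}.$$

The set $D\cap S'$ is a trace of $\{f\triangle g:g\in\mathcal F\}$ on $B\cap S^+$, and it avoids $S$. Given $S^+$, a fixed trace $A$ avoids $S$ with probability at most $2^{-|A|}$. Summing over traces and using (A1),

$$\mathbb E\,2^{p|D|}\le\mathbb E\sum_{i\le d}\binom{|B\cap S^+|}i\le\sum_{i\le d}\binom{|B|}i(2p)^i\le\lambda^{-d}e^{2p\lambda|B|}.$$

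Since $\log2>1/2$, we get $\mathbb E\exp\bigl(\frac p2(|D|-4\lambda|B|)\bigr)\le\lambda^{-d}$. Passing to the law of the step costs a factor of at most $e^x$. Finally, apply Jensen's inequality to the power $2^{-j}/p\le1$. ∎

### 5.2 Pairing and Predicting the Label Changes

Fix a window. A *block of height $i$* is an integer interval $I=(s,s+2^i]\subseteq(0,T]$ with $2^i\mid s$. The block $(0,T]$ is the *root*, and we write $t$ for the block $\{t\}$. Put

$$D_I=f_s\triangle f_{s+2^i},\qquad L_I=\sum_{t\in I}|D_t|,\qquad L=L_{(0,T]}.$$

Define sets $R_I\subseteq D_I$ downward from $R_{(0,T]}=\emptyset$. If $I$ has left half $I_0$ and right half $I_1$, let

$$R_{I_0}=R_I\cap D_{I_0},\qquad R_{I_1}=(R_I\cup D_{I_0})\cap D_{I_1}.\tag{5.1}$$

Define $R'_I$ by the same recursion, starting from $R'_{(0,T]}=D_{(0,T]}$. Informally, $R_t$ contains the changes at time $t$ that are paired with earlier ones. The set $R'_t$ also contains the changes that are never paired.

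**Lemma 5.2.** We have $\sum_t(|R_t|+|R'_t|)=L$. Consequently, for every set $\mathcal T$ of times,

$$\sum_{t\in\mathcal T}|D_t|\le\sum_{t\in\mathcal T}|R'_t|+\sum_{t=1}^T|R_t|.\tag{5.2}$$

*Proof.* Put $z=|D_{I_0}\cap D_{I_1}|$. Since $R_I\subseteq D_I=D_{I_0}\triangle D_{I_1}$,

$$|D_{I_0}|+|D_{I_1}|=|D_I|+2z,\qquad|R_{I_0}|+|R_{I_1}|=|R_I|+z,$$

and likewise for $R'$. Thus $|D_I|-|R_I|-|R'_I|$ is additive under halving. It vanishes at the root, which proves the identity. Inequality (5.2) follows because $|D_t|\ge|R'_t|$ for every $t$. ∎

**Lemma 5.3.** Let $\mathcal T_j$ be the set of times of the steps of scale $j\le h$, and let $\eta\le1/2$ be a power of two. Then

$$\mathbb E\sum_{t\in\mathcal T_j}|R_t|\le13\eta\,\mathbb EL+2^{j+1}\,\mathbb E\sum_{t\in\mathcal T_j}\Bigl(x_t+3d\log\frac1\eta\Bigr)+15\eta\,dT.\tag{5.3}$$

The same bound holds for $R'_t$ with the additional term $2^{j+1}\log|\mathcal F|$.

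*Proof.* Put $i_0=\min\{h,\ j+2\log_2(1/\eta)\}$, and let $\gamma_i=\eta2^{i_0-i}/10$ for $i_0\le i<h$. Then $\sum_i\gamma_i\le\eta/5$.

**Step 1: Predictions from advice.** For each $A\subseteq[n]$ and each such $i$, use (A2) to fix a list of $\lfloor(30/\gamma_i)^d\rfloor$ members of $\mathcal F$, with repetitions allowed. Every member of $\mathcal F$ differs from some listed one on at most $\gamma_i|A|$ points of $A$.

An *advice string* $\alpha$ assigns a list position to each non-root block of height at least $i_0$. It defines sets $\tilde R_I$ downward from $\tilde R_{(0,T]}=\emptyset$, as follows. For a half $I'=(s,s+2^i]$ of $I$, let

$$A=\tilde R_I\ \text{ if }I'=I_0,\qquad A=\tilde R_I\cup D_{I_0}\ \text{ if }I'=I_1.$$

Set $\tilde R_{I'}=A\cap(f_s\triangle g)$, where $g$ is the entry that $\alpha$ names in the list for $(A,i)$. For fixed $\alpha$, this set is determined by $f_0,\dots,f_s$.

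Let $\mathcal A$ be the deterministic set of all advice strings. If $i_0=h$, it has one element. Otherwise $2^{-i_0}=2^{-j}\eta^2$, and

$$\log|\mathcal A|\le\sum_{i\ge i_0}\frac{dT}{2^i}\log\frac{300\cdot2^{i-i_0}}\eta=\frac{2dT}{2^{i_0}}\log\frac{600}\eta.$$

Since $4\eta\log(600/\eta)\le15$, in both cases

$$2^{j+1}\log|\mathcal A|\le15\eta\,dT.\tag{5.4}$$

**Step 2: Some advice is accurate.** Given the whole trajectory, choose $\alpha^*$ from the root downward so that each named $g$ is within $\gamma_i|A|$ of $f_{s+2^i}$ on $A$. Put $\varepsilon_I=|R_I\triangle\tilde R_I|$.

By (5.1), a point of $R_I\triangle\tilde R_I$ can pass its error to $I_0$ only if it lies in $D_{I_0}$. It can pass it to $I_1$ only if it lies outside $D_{I_0}$. For halves of height $i$, this gives

$$\varepsilon_{I_0}+\varepsilon_{I_1}\le\varepsilon_I+\gamma_i\bigl(2|\tilde R_I|+|D_{I_0}|\bigr)\le\varepsilon_I+\gamma_i(3L_I+2\varepsilon_I).$$

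By downward induction, the errors at height $i$ sum to at most $5L\sum_{i'\ge i}\gamma_{i'}\le\eta L$.

For $t$ in a block $I$ of height $i_0$, and for any advice $\alpha$, define

$$B_t^\alpha=\tilde R_I\cup\bigcup_{s\in I,\ s<t}D_s.$$

Iterating (5.1) gives $R_t\subseteq R_I\cup\bigcup_{s\in I,\,s<t}D_s$. Hence a point of $R_t\setminus B_t^{\alpha^*}$ belongs to $R_I\setminus\tilde R_I$, and $t$ is the first time in $I$ at which its label changes. Each point is counted at most once per block, so

$$\sum_{t\in\mathcal T_j}|R_t|\le\eta L+\sum_{t\in\mathcal T_j}|D_t\cap B_t^{\alpha^*}|.\tag{5.5}$$

Each such block contains at most $2^{i_0-j}\le\eta^{-2}$ times of $\mathcal T_j$. Also $|B_t^{\alpha^*}|\le2L_I+\varepsilon_I$. Therefore

$$\sum_{t\in\mathcal T_j}|B_t^{\alpha^*}|\le3\eta^{-2}L.\tag{5.6}$$

**Step 3: Paying for the advice.** For fixed $\alpha$, the set $B_t^\alpha$ is known before time $t$. Put

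$$M_\alpha=\sum_{t\in\mathcal T_j}\Bigl(\frac{|D_t\cap B_t^\alpha|-4\eta^3|B_t^\alpha|}{2^{j+1}}-x_t-3d\log\frac1\eta\Bigr).$$

Successive conditioning and Lemma 5.1 with $\lambda=\eta^3$ give $\mathbb Ee^{M_\alpha}\le1$. Thus

$$\mathbb EM_{\alpha^*}\le\log\sum_{\alpha\in\mathcal A}\mathbb Ee^{M_\alpha}\le\log|\mathcal A|.$$

Together with (5.4)–(5.6), this proves (5.3).

For $R'$, let the advice also name some $g\in\mathcal F$, and start from $\tilde R_{(0,T]}=f_0\triangle g$. The choice $g=f_T$ has no error at the root. This multiplies $|\mathcal A|$ by $|\mathcal F|$ and changes nothing else. ∎

### 5.3 Proof of Theorem 4.1

**Roadmap of the Proof.** Assuming that the theorem fails, we build a walk whose steps are all long. We then find a range of $O(\ell)$ scales outside which smaller steps have little total length and larger steps are rare. Applying Lemma 5.3 to the $O(\kappa)$ scales that occur in this range gives a contradiction.

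*Proof.* **Step 1: A fast walk.** Suppose that every $f$ violates (4.1) for some $m(f)\in\mathcal M$ and $x(f)\ge0$. From $f$, draw $S$ conditioned on the violating event and move to a farthest ERM. This is a step with parameters $(m(f),x(f))$. Since $u/m\ge2^j/4$, a step of scale $j$ has

$$\text{length}>1000\cdot2^j(\Lambda d+x).\tag{5.7}$$

Run $N$ steps from any starting point. Let $N_j$ be the number of steps of scale $j$, and let $w_j$ be their expected total length. Put $W(j)=\sum_{i\le j}w_i$ and $\bar j=\lceil\log_2n\rceil$.

**Step 2: Choosing the scales.** Let $j^*$ maximize $2^{-j/\ell}W(j)$ over the integers. Then $1\le j^*\le\bar j$. With $W^*=W(j^*)$,

$$W(j)\le2^{(j-j^*)/\ell}W^*\quad\text{for all }j.\tag{5.8}$$

Set $h=j^*+\ell$ and $T=2^h$. Thus $W(h)\le2W^*$ and $W(j^*-3\ell)\le W^*/8$.

Group the steps of scale at most $h$ into consecutive windows of duration $T$. The first step of a window occurs at time $1$. After a step of scale $j$ at time $t$, the next occurs at time $t+2^j$. The window takes no further step if that time exceeds $T$, if the next scale exceeds $h$, or if the walk has ended. Steps of scale above $h$ belong to no window. Conditionally on the past at its opening, each window satisfies Definition 3.2.

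Let $U$ be the number of windows. If a window runs out of time, the numbers $2^j$ of its steps sum to at least $T$. Every other window, except possibly the last, is followed by a step of scale above $h$. Hence

$$TU\le T+\sum_j2^{\min\{j,h\}}N_j.$$

By (5.7), $d2^j\,\mathbb EN_j\le w_j/500$. By (5.8) and $\ell\ge2$, we have $\sum_{j>h}2^{h-j}w_j\le2W^*\sum_{i\ge1}2^{-i/2}\le5W^*$. Therefore

$$dT\,\mathbb EU\le dT+7W^*/500.\tag{5.9}$$

**Step 3: The contradiction.** In each window, apply (5.2) to the times of the steps of scale at most $j^*$. Sum over windows and take expectations. The left side becomes $W^*$.

On the right, the scales at most $j^*-3\ell$ contribute at most $2W(j^*-3\ell)\le W^*/4$. At most $\min\{k,4\ell\}\le4\kappa$ other scales occur. For each of them, apply Lemma 5.3 conditionally at the opening of each window, where $\eta$ is the power of two in $(2^{-12}/\kappa,\,2^{-11}/\kappa]$. Note that $\log(1/\eta)\le12\Lambda$. Each scale is used at most twice, and the resulting terms are bounded as follows.

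- The first terms of (5.3) total at most $8\kappa\cdot13\eta\,W(h)\le W^*/8$.
- By (5.7), the second terms total at most $144\,W(h)/1000\le0.288\,W^*$.
- The third terms total at most $120\kappa\eta\,dT\,\mathbb EU\le dT\,\mathbb EU$.
- By (A1), $\log|\mathcal F|\le d2^\ell$. The additional terms for $R'$ thus total at most $2^{j^*+2}d2^\ell\,\mathbb EU=4dT\,\mathbb EU$.

Using (5.9), we obtain

$$W^*\le(0.25+0.125+0.288+0.07)\,W^*+5dT,$$

so $W^*\le20dT\le20d\,2^{\bar j+\ell}$. On the other hand, (5.7) and (5.8) give $N\le W(\bar j)\le2^{\bar j}W^*$. This is impossible for large $N$. ∎

### 5.4 Proof of Theorem 4.2

The following lemma, proved in Appendix B, supplies a class in which every member has $q$ almost disjoint moves of equal size.

**Lemma 5.4.** There is an absolute constant $v_0\in\mathbb N$ such that for every integer $q\ge6$ there exist:

- a set $V$ with $|V|\le q^{q^{9q^2}}$;
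- nonempty classes $\mathcal G_t$ on $V$, for $t\in\mathbb Z$, whose union has VC dimension at most $v_0$;
- integers $a_t\ge q^2$ that take at most $q^2$ distinct values.

For every $F\in\mathcal G_t$, there are $F_1,\dots,F_q\in\mathcal G_{t+1}$, disjoint sets $A_1,\dots,A_q\subseteq V$ of size $a_t$, and a set $Z$ of size at most $a_t/q$, such that $F\triangle F_i$ coincides with $A_i$ outside $Z$ for every $i$.

*Proof of Theorem 4.2.* Put $q=\lfloor\kappa^{1/3}\rfloor$. Suppose first that $q$ is below a sufficiently large absolute constant, so that $\Lambda=O(1)$. Take all subsets of $[d]$ and $m=\lfloor n/2\rfloor$. With probability at least $1/2$, at least half of $[d]$ lies in the test set. Then $\mathcal E_m(f)\ge d/(4m)$ for every $f$.

From now on $q$ is large, so $\log q\asymp\Lambda$.

**Step 1: The class.** We have $\log(e|V|)\le2^{q^3-2}\le2^{\ell-2}\le\log(en/d)$. Hence $|V|\le n/d$. Place $K=\lfloor d/d_0\rfloor$ disjoint copies of $V$ in $[n]$. Let $\mathcal F$ consist of the sets

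$$(F^1\cup\dots\cup F^K)\triangle P,$$

where $F^s$ belongs to the $s$th copy of $\mathcal G_t$ for a common $t$, and $P\subseteq[n]$ has size at most $K$.

The unions form a class of VC dimension at most $v_0K$, and the sets $P$ form a class of VC dimension $K$. If $\mathcal F$ shatters $z\ge v_0K$ points, (A1) gives $2^{z/K}\le(ez/K)^{v_0+1}$. This bounds $z/K$ by an absolute constant. Choosing $d_0$ above that constant and $v_0$ makes the VC dimension at most $d$.

Let $\mathcal M$ consist of the numbers $m_t=\lfloor n\log q/(8a_t)\rfloor$. There are at most $q^2\le k$ of them. They lie in $[d,n/8]$, because $q^2\le a_t\le n/(dq)$.

**Step 2: Every labeling is hard.** Fix $f=(F^1\cup\dots\cup F^K)\triangle P$ with time $t$. Write $a=a_t$, $m=m_t$ and $p=m/n$. A given set of size $a$ avoids $S$ with probability at least

$$(1-2p)^a\ge e^{-4pa}\ge q^{-1/2}.$$

In one copy, bound $\min_i|S\cap A_i|$ by $|S\cap A_1|\prod_{i\ge2}\mathbf 1\{S\cap A_i\ne\emptyset\}$ and apply (A3). For large $q$, this gives

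$$\mathbb E\min_i|S\cap(F\triangle F_i)|\le\frac{\log q}8\Bigl(\frac1q+(1-q^{-1/2})^{q-1}\Bigr)\le\frac14.$$

Choose a minimizing successor in every copy, and let $F'$ be their union. Put $P'=S\cap(f\triangle F')$. Then $\mathbb E|P'|\le K/4+pK\le K/2$, so $|P'|\le K$ with probability at least $1/2$.

On that event $g=F'\triangle P'$ belongs to $\mathcal F$ and agrees with $f$ on $S$. Moreover,

$$|f\triangle g|\ge K(a-a/q)-2K\ge Ka/2.$$

Since $m\ge n\log q/(16a)$ and $K\ge d/(2d_0)$, we conclude that

$$\mathcal E_m(f)\ge\frac{Ka}{2n}\ge\frac{d\log q}{64\,d_0\,m}.\qquad∎$$

## 6. Applications

### 6.1 Transductive Learning Over Homogeneous Classes

A *symmetry* of $\mathcal F$ is a map $f\mapsto\pi(f)\triangle A$ that preserves $\mathcal F$, where $\pi$ permutes $[n]$ and $A\subseteq[n]$. Call $\mathcal F$ *homogeneous* if its symmetries act transitively on it. Examples include the left translates of any subset of a finite group, and the edge sets of the copies of any fixed graph in a complete graph.

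**Corollary 6.1.** If $\mathcal F$ is homogeneous, then for every $f\in\mathcal F$, $m\le n/2$ and $x\ge0$,

$$\Pr\bigl[\mathcal E_m(f)>4000(d+x)/m\bigr]\le e^{-x}.$$

*Proof.* A symmetry sends each disagreement set $f\triangle g$ to $\pi(f\triangle g)$, and $\pi$ preserves the law of $S$. Thus the law of $\mathcal E_m(f)$ does not depend on $f$. Apply Theorem 4.1 with $\mathcal M=\{m\}$. ∎

Long's bound for halfspaces under the uniform distribution [14] is a continuous example of the same behavior. Li [15] recently proved that every ERM is rate-optimal for a different problem, learning a group element from its action, by using an intersection-closed structure. Corollary 6.1 needs only transitivity. In particular, it covers the disjoint sets of Section 4.3, where the TLC fixed point has the logarithm for every labeling.

### 6.2 Repeated Self-Training

Start from any $f_0\in\mathcal F$. In round $t$, draw a fresh training set of size $m$, label it by $f_{t-1}$, and let $f_t$ be any ERM. The choice may depend on everything drawn so far. Applying (1.1) separately to each round would charge a logarithm every time.

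**Corollary 6.2.** For every $N\ge1$,

$$\mathbb E\sum_{t=1}^N\frac{|f_{t-1}\triangle f_t|}u\lesssim\frac dm\Bigl(N+\log\frac{en}d\Bigr).$$

*Proof.* All rounds are steps of the same scale $j$, with $x=0$. Place them $2^j$ time units apart in one window with $2^jN\le T<2^{j+1}N$. Lemmas 5.2 and 5.3 with $\eta=1/64$ give

$$\mathbb EL\le\tfrac{26}{64}\,\mathbb EL+O\bigl(2^j(dN+\log|\mathcal F|)\bigr).$$

Now use (A1) and $2^j\le4u/m$. ∎

## 7. Conclusion

At a given training size, no VC class needs the logarithm in (1.1) for all of its labelings. If a single labeling must serve every training size, the worst-case factor is a triple logarithm. The upper bound is an existence result for $u\ge m$, and we have not optimized its constants. The lower bound requires $d\ge d_0$, and the smallest VC dimension at which the triple logarithm appears remains open.

## Appendix A. Mathematical Tools

Let $\mathcal F$ have VC dimension at most $d$. Replacing every $g\in\mathcal F$ by $f\triangle g$, for a fixed $f$, does not change the number of traces on any set.

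**(A1) Sauer's lemma [16].** On $s$ points, $\mathcal F$ has at most $\sum_{i\le d}\binom si\le(s+1)^d$ traces. For $s\ge d$, the sum is also at most $(es/d)^d$.

**(A2) Haussler's packing bound [17].** Let $A$ be finite and nonempty, and let $\gamma\in(0,1]$. A family of traces on $A$ with pairwise Hamming distances at least $\gamma|A|$ has size at most $e(d+1)(2e/\gamma)^d\le(30/\gamma)^d$. A maximal such family approximates every trace within $\gamma|A|$.

**(A3) Negative association [18].** Let $S$ be a uniform $m$-subset, let the sets $A_i$ be disjoint, and let the functions $\varphi_i$ be nonnegative and nondecreasing. Then $\mathbb E\prod_i\varphi_i(|S\cap A_i|)\le\prod_i\mathbb E\,\varphi_i(|S\cap A_i|)$.

## Appendix B. Detailed Proof of Lemma 5.4

Each concept is a band of rows in a grid with $q^2$ columns. The band grows at its leading edge by choosing one of $q$ new rows. Its trailing edge is a front whose columns jump at different scales.

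Put $Q=q^2$, $J=Q-q$, $b=q^9$ and $H=b^J$. A *leveling* is a map $\sigma:[Q]\to\{0,\dots,J\}$ that takes each positive value exactly once. Thus $q$ columns have level $0$. Let $\lceil t\rceil_r$ be the least multiple of $b^r$ that is at least $t$. For $t\in\mathbb Z$, define the slope and the front by

$$\theta=\theta(\sigma)=4\sum_{r=1}^Jb^{r-1}\sigma^{-1}(r),\qquad\phi_{t,\sigma}(c)=\lceil t\rceil_{\sigma(c)}+\theta c.$$

Since $0\le\theta c\le5Q^2b^{J-1}\le H$, we have $t\le\phi_{t,\sigma}(c)<t+2H$.

### B.1 The Fronts Have Bounded VC Dimension

The slope records the leveling, so two suitable points reveal all higher levels. Counting traces through a determining pair of points is also used, for a different class, in [8, Section 2].

**Lemma B.1.** The sets $\Phi_{t,\sigma}=\{(c,y)\in[Q]\times\mathbb Z:y\le\phi_{t,\sigma}(c)\}$ form a class of VC dimension less than $40$.

*Proof.* Let $Y$ be a shattered set of size $s$. Its points lie in distinct columns. The trace of $\Phi_{t,\sigma}$ is the union of $Y\cap\{y\le t+\theta c\}$ and

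$$X=\{(c,y)\in Y:\ t<y-\theta c\le\lceil t\rceil_{\sigma(c)}\}.$$

Lower half-planes have VC dimension $2$, so the first set has at most $(s+1)^2$ possible values. There are at most $s+1$ sets $X$ with $|X|\le1$.

Suppose that $|X|\ge2$. The points of $X$ have distinct positive levels. Let $\Pi$ be the pair with the two lowest levels, and let $r$ be the larger of those levels. For each pair $\Pi$ that occurs, fix a reference $(t_0,\sigma_0)$ that produces it with the least possible $r$. Write $\theta_0=\theta(\sigma_0)$.

Consider any $(t,\sigma)$ that produces $\Pi$, with its own value of $r$. For $(c,y)\in\Pi$, both $y-\theta c-t$ and $y-\theta_0c-t_0$ lie in $(0,b^r)$. Thus $|(\theta-\theta_0)c+t-t_0|<b^r$ for two distinct columns $c$. It follows that

$$|\theta-\theta_0|<2b^r,\qquad|t-t_0|<(2Q+1)b^r\le b^{r+1}/2.$$

If $\sigma^{-1}$ and $\sigma_0^{-1}$ differed at a level above $r$, the highest such level $r'$ would give

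$$|\theta-\theta_0|\ge4b^{r'-1}\Bigl(1-\frac Q{b-1}\Bigr)\ge2b^r.$$

So they agree at all levels above $r$. In particular, $X\setminus\Pi$ lies in $Y_r=\{(c,y)\in Y:\sigma_0(c)>r\}$. Given $\Pi$, the set $Y_r$ has at most $s+1$ possible values.

Let $z_c$ be a multiple of $b^{\sigma_0(c)}$ nearest to $t_0$. For a column of $Y_r$, we have $|t-z_c|<b^{\sigma_0(c)}$. Hence $\lceil t\rceil_{\sigma(c)}$ equals $z_c$ if $t\le z_c$, and equals $z_c+b^{\sigma_0(c)}$ otherwise. Given $\Pi$ and $Y_r$, the set $\Phi_{t,\sigma}\cap Y_r$ is therefore determined by the position of $t$ among $s$ fixed thresholds and the position of $\theta$ among $2s$ fixed thresholds.

The whole trace is the union of this set, $\Pi$, and the half-plane trace. Consequently,

$$2^s\le(s+1)^2\Bigl[(s+1)+\binom s2(s+1)^2(2s+1)\Bigr]\le(s+1)^7,$$

which forces $s<40$. ∎

### B.2 The Classes $\mathcal G_t$

Divide the rows $y\in\mathbb Z$ into *epochs* $(iH,(i+1)H]$. For $\omega\in[q]^{\mathbb Z}$ and $y$ in epoch $i$, put

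$$v_\omega(y)=(i\bmod3;\ \omega_{iH+1},\dots,\omega_y).$$

These are the non-root nodes of three $q$-ary trees of depth $H$. A node determines $y$ modulo $3H$. Let $V$ be the product of $[Q]$ with the set of nodes. Then $|V|\le6Qq^H\le q^{q^{9q^2}}$. Let $\mathcal G_t$ consist of the sets

$$F(t,\sigma,\omega)=\{(c,v_\omega(y)):\ \phi_{t,\sigma}(c)<y\le t+2H\}.$$

We have $\mathcal G_{t+3H}=\mathcal G_t$. To bound the VC dimension, we may therefore assume $0\le t<3H$, so that only epochs $0,\dots,4$ occur.

For epoch $i$, map each point $(c,v)$ of the corresponding tree to $(c,\,iH+\operatorname{depth}(v))$. The part of a concept that comes from this epoch is the intersection of three sets:

- the points whose nodes lie on one root-to-leaf path;
- the preimage of the complement of $\Phi_{t,\sigma}$;
- the preimage of $\{y\le t+2H\}$.

These families have VC dimension at most $1$, $40$ and $1$. By (A1), $\bigcup_t\mathcal G_t$ has at most $(s+1)^{210}$ traces on $s$ points. Its VC dimension is thus at most an absolute constant $v_0$.

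### B.3 The Successors

Fix $F=F(t,\sigma,\omega)$. All rows used below lie in $(t,t+2H+1]$, so distinct rows give distinct nodes.

**Case 1: $b\nmid t$.** Put $a_t=Q$. Obtain $\omega^i$ from $\omega$ by setting the entry at $t+2H+1$ to $i$, and let $F_i=F(t+1,\sigma,\omega^i)$. The new rows

$$A_i=[Q]\times\{v_{\omega^i}(t+2H+1)\}$$

are disjoint. The only other change is that the front advances by one point in each of the $q$ columns of level $0$. These points do not depend on $i$. They form $Z$, and $|Z|=q=a_t/q$.

**Case 2: $b\mid t$.** Let $r\le J$ be the largest integer with $b^r\mid t$, and put $a_t=b^r$. Let $c_1,\dots,c_q$ be the columns of level $0$. Obtain $\sigma_i$ by exchanging the levels of $c_i$ and $\sigma^{-1}(r)$. Set

$$F_i=F(t+1,\sigma_i,\omega),\qquad A_i=\{(c_i,v_\omega(y)):\ 0<y-\phi_{t,\sigma}(c_i)\le b^r\}.$$

The sets $A_i$ have size $b^r$ and lie in different columns.

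In passing from $F$ to $F_i$, the rounded term of the front increases by exactly $b^r$ in column $c_i$. In every other column it changes by at most $b^{r-1}$. The term $\theta c$ changes by at most $4Q^2b^{r-1}$, and one new row is added. Thus $F\triangle F_i$ differs from $A_i$ in at most

$$Q\bigl(b^{r-1}+4Q^2b^{r-1}+1\bigr)\le6Q^3b^{r-1}$$

points. Let $Z$ be the union of these discrepancies over $i$. Then $|Z|\le6q^7b^{r-1}\le a_t/q$.

Finally, the numbers $a_t$ lie in $\{Q,b,\dots,b^J\}$. They are at least $q^2$ and take at most $J+1\le q^2$ values. This completes the proof of Lemma 5.4. ∎
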